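# WHAT A START PROCEDURE SAVES IN THE LINEAR ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

An $n\times n$ assignment problem with i.i.d. exponential or uniform costs is solved by the shortest augmenting path method, the unassigned rows being taken in random order. For several start procedures the expected number of row scans is determined asymptotically as $n\to\infty$. To first order, row reduction saves nothing, while column reduction, alone or combined with row reduction, saves one half. This holds whether or not the initial assignments are used. Subtracting from each column its $k$-th smallest entry divides the number of scans by $k+1$ (for fixed $k\ge2$, with no initial assignments and ties broken by random perturbation).

linear assignment problem • Hungarian method • reduced matrix • average-case analysis • random spanning tree

## Introduction

Nawijn and Dorhout [8] found that a row reduction followed by a column reduction allows about $0.8073n$ assignments to be made at once in a random cost matrix. The purpose of such a start is to shorten the computation that follows, and the fraction of initial assignments is still used as an indicator of this, see e.g. [14]. Here we determine the saving itself. It turns out to be governed by a different quantity.

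Let $R$ be the set of rows and $J$ the set of columns. The costs $c_{ij}$ are i.i.d. and, in a convenient scale, either exponential with mean $n$ or uniform on $[0,n]$. A start procedure has up to three phases.

*Phase I (optional).* Subtract from each row $i$ its minimum $a_i$. If this phase is omitted, put $a_i=0$.

*Phase II (column reduction of rank $k$).* Subtract from each column $j$ its $k$-th smallest entry $v_j$. For $k=0$ put $v_j=0$.

*Phase III (optional).* Subtract from each row its current minimum.

We consider two families.

1. *Classical starts*, with $k\in\{0,1\}$. The zeros of the reduced matrix almost surely form a forest whose components have diameter at most 4. In each component a possibly empty set of initial assignments is chosen, by a fixed rule that looks only at that component. The procedure of [8] is of this kind, with $k=1$.
2. *Rank-$k$ starts*, with $k\ge2$ fixed. Only Phase II is applied, and no initial assignments are made.

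The solution is completed by the shortest augmenting path form of the Hungarian method, see [4]. It maintains column prices $p_j$, initially equal to $q_j=-v_j$. Put $u_i=\min_j(c_{ij}+p_j)$, and call an entry *tight* if it attains this minimum. Assigned entries are always tight, and *free* (unassigned) columns have $p_j=q_j$. The rows are put in an independent uniformly random order, and each unassigned row $t$ is treated in turn.

*Step 1:* Run Dijkstra's algorithm from $t$ along alternating paths, with lengths $c_{ij}+p_j-u_i$. Rows are *scanned* in order of their distance $d_i$ until a free column is nearest, at distance $d$.

*Step 2:* For each scanned row $i\ne t$, raise the price of its assigned column by $d-d_i$.

*Step 3:* Augment along the shortest path.

For $k\le1$ ties may be broken arbitrarily. For $k\ge2$ they are broken as if each $v_j$ were increased by $\sigma\eta_j$, with independent uniform $\eta_j\in[0,1]$ and infinitesimal $\sigma>0$.

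Let $W$ be the total number of scans. A scan inspects a row of $n$ entries, so the searches take $nW$ inspections, against $O(n^2)$ operations for the start. We will prove that for both families

$$EW\sim\frac1{k+1}\sqrt{\frac\pi6}\;n^{3/2}.\tag{1}$$

The case $k=0$ provides the reference value, and our subject is the factor $k+1$. It arises because nearly all the work is done while about $\sqrt n$ columns are free. By then almost every free column is attached to exactly $k$ other columns, and a search that reaches any of these has reached the free one.

I know of no earlier determination of this saving. Start procedures are compared experimentally in [4], and worst-case bounds in terms of the error of the initial prices are given in [2]. Karp [5] obtains expected time $O(n^2\log n)$ with a specially designed algorithm, whereas (1) concerns the standard one.

Several of the tools are known. The tree of tight entries is studied by Caracciolo, Sicuro and Sportiello [1]. Lemma 3 adapts a change of variables of Mordant [7]. A Dirichlet law like the one behind Lemma 5 appears in Xu [13]. The comparison of loop-erased walks with the complete graph is in the spirit of Peres and Revelle [9].

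Section 1 relates a search to a random spanning tree. Sections 2 and 3 treat the last and the earlier searches, and Section 4 adds the contributions.

## 1. The searches for general $n$

For $S\subset R$ let $C(S)$ be the minimum cost of assigning $S$ in the matrix $(c_{ij}+q_j)$. By duality,

$$C(S)=\max_{p\ge q}\Big\{\sum_{i\in S}u_i(p)-\sum_j(p_j-q_j)\Big\}.\tag{2}$$

An assignment and a vector $p\ge q$ are both optimal exactly when the assignment is tight and its free columns have $p_j=q_j$.

Call a price vector *rooted* for $S$ if $S$ has a tight assignment $M$ such that, from every column, a tight alternating path (column, its assigned row, another column, and so on) leads to a free column.

**Observation 1.** For $S\ne R$ the maximum in (2) has a greatest maximizer $p(S)$, which is nondecreasing in $S$ and in $q$. Indeed, each $u_i(p)$ is increasing and supermodular. So if $p$ is optimal for $(S,q)$ and $p'$ is optimal for smaller data, then $p\vee p'$ is optimal for $(S,q)$, cf. [11].

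Moreover, $p=p(S)$ if and only if $p\ge q$ and $p$ is rooted with $p_j=q_j$ on the free columns. For the prices of all columns without such a path could be raised together, while the paths bound every optimal vector from above.

**Observation 2.** Let $S$ be the set of assigned rows before the search from $t$, and let $i$ be scanned. After Step 2 the search tree is tight. Switching along its path from $t$ to $i$ therefore gives an optimal assignment of $S+t-i$ on the columns previously used by $S$.

It follows that between searches the values held by the algorithm satisfy, cf. [6],

$$u_i=C(S)-C(S-i),\qquad i\in S.\tag{3}$$

This is clear at the start, and the switching just described proves it for scanned rows. For the other rows $u_i$ does not change. The right side of (3) is nondecreasing in $S$ by Shapley's theorem [10], and it cannot exceed $u_i$ by (2).

**Lemma 1.** *Let $i\in S$, $S_0=S-i$ and $p=p(S_0)$. Let $\Gamma$ be the graph of tight entries on $S_0\cup J$.*

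(a) *If the search from $t$ scans $i$, then $i$ and $t$ have tight entries in a common component of $\Gamma$.*

(b) *If all their tight entries lie in one component, which has exactly one free column, then $i$ is scanned.*

**Proof.** Since $p$ is rooted, it is also optimal for $S_0+i$ and for $S_0+t$. Every optimal assignment of either set is therefore tight. Compared with $S_0$, it uses one additional column, in a component where the added row has a tight entry. Observation 2 now gives (a).

In case (b) the set $S_0+i+t$ has no tight assignment, so
$$C(S_0+i+t)-C(S_0+t)>u_i(p)=C(S_0+i)-C(S_0).$$
By (3), the search changes the value of row $i$. $\square$

Now let $p$ be rooted for $S$ through $M$, and let $O\subset S$. Call the components of the tight graph on $(S\setminus O)\cup J$ *clusters*. Declare some clusters *grounded*, including all that contain a free column. Their union forms one block, the *ground*. Every other cluster is a block by itself.

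**Lemma 2.** *Suppose that the multigraph of tight entries between $O$ and the blocks has no cycle. Then each row of $O$ has exactly two tight entries, and these pairs form a spanning tree of the blocks. Every grounded cluster contains a free column. If the tree is replaced by any other spanning tree, $p$ remains rooted with the same free columns.*

**Proof.** The multigraph is connected, so it is a tree, which we root at the ground. An alternating path meets each row at most once, so its image is the tree path to the ground. Hence every other block is joined to its parent row by an entry of $M$, and every row of $O$ is assigned into a child block. Thus each row of $O$ has exactly one child. A path that starts in a grounded cluster stays in it.

In an ungrounded cluster all paths lead to the one column assigned to $O$. Switching along them shows that the rows of the cluster can be tightly assigned so as to omit any prescribed column. The symmetric difference of the assignments omitting $j$ and $l$ contains an alternating path from $l$ to $j$. For a new tree it therefore suffices to omit, in each ungrounded cluster, the column at which its parent edge is attached, and to assign that column to the row of this edge. $\square$

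By a *weighted spanning tree* we mean a random spanning tree whose probability is proportional to the product of its edge weights.

**Lemma 3.** *Partition $J$ into a ground and $m$ further blocks. Let $\mathcal P$ be a measurable set of price vectors that agree on the ground, and agree up to an additive constant on each other block. Take $m$ independent rows with a common density, and for each $p$ a measurable set of admissible rows. Let $w_{jl}(p)$ be the integral of the density, in the coordinates other than $c_l$, over the admissible rows whose tight columns are exactly $j$ and $l$.*

*For a spanning tree $T$ of the blocks, the expected number of $p\in\mathcal P$ at which all rows are admissible and their tight pairs form $T$ is*

$$m!\int_{\mathcal P}\prod_{jl\in T}w_{jl}(p)\,dp.\tag{4}$$

**Proof.** Distribute the edges over the rows in one of $m!$ ways. If row $h$ receives $jl$, substitute $c_{hl}=c_{hj}+p_j-p_l$. The Jacobian of these $m$ entries with respect to the $m$ additive constants is a reduced incidence matrix of $T$, with determinant $\pm1$. Then integrate over the other entries. $\square$

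In our applications $p$ is unique, so that given $p$ the tight pairs form a weighted spanning tree. The same substitution works when some entries are fixed zeros, provided each pair contains a random entry.

We will use Wilson's theorem [12] in the following form. Consider the walk that chooses edges in proportion to their weights. The tree path from a block to the ground is distributed as the loop erasure of this walk. Given that path, the path from a second block is the loop erasure of an independent walk, stopped at the first path or the ground.

## 2. The last searches ($n\to\infty$)

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Since $W\le n^2$, such complements can be neglected. Constants may depend on $k$. Put $L=\log^4n$, let $G$ be the bipartite graph of entries $c_{ij}\le L$, and let $U$ be the set of rows left unassigned by the start.

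**Lemma 4.** *W.o.p. the following hold.*

(a) *All degrees in $G$ are at most $2L$, and all amounts subtracted by the start are at most $\log^2n$.*

(b) *For all $S\ne R$ and all $q\in[-2\log^2n,0]^n$, the prices $p(S)$ and the corresponding $u_i$ are $O(\log^3n)$. In particular, tight entries belong to $G$.*

(c) $|U|\ge n/20$.

**Proof.** Part (a) follows from binomial tail bounds.

For (b) we use an expansion argument, cf. [3]. Let $N(A)$ be the set of rows having an entry at most $\log^2n$ in the column set $A$, and put $m=\min(|A|,n-|A|)$. Then $|N(A)|\ge|A|+m/2$ for all $A$, except with probability $O(\sum_{m\ge1}n^{3m}e^{-m\log^2n/4})$.

For $y\ge0$ the set $A_y=\{j:p_j\le y\}$ contains all $n-|S|$ free columns. The rows of $N(A_y)\cap S$ are assigned into $A_{y+\log^2n}$. Hence $|A_{y+\log^2n}|\ge|N(A_y)|$, and $O(\log n)$ iterations exhaust $J$.

For (c) it suffices to treat two reductions of rank one, say with rows first. Every zero lies in a column hit by Phase I or in a row that receives a new zero in Phase II. Given the row minima and their positions, the new zeros fall independently with a common distribution. The expected number of rows they occupy is largest when that distribution is uniform. By the occupancy formula and the bounded differences inequality, this cover has size at most $(2-e^{-1}-e^{-1/e}+o(1))n<0.95n$ w.o.p. $\square$

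For a price vector $p$ define

$$X(u)=\int_u^\infty\exp\Big(-\frac1n\sum_j(y-p_j)^+\Big)dy,\qquad x_j=X(p_j).$$

Differentiating the integrand shows that $\sum_jx_j=n$.

Suppose that $\max|p_j|\le L/10$. Then $e^{-L/5}\le x_j\le L$. Let $y_j$ be the probability that column $j$ is tight in a fresh row. When all rows are admissible, integration over the row's value $u$ gives

$$ny_j=(1+O(L^2/n))\,x_j,\qquad n^2w_{jl}=(1+O(L^2/n))\min(x_j,x_l).\tag{5}$$

For exponential costs these formulas are exact. For uniform costs use $1-z/n=\exp(-z/n+O(z^2/n^2))$. In both cases the range $u>L/2$ contributes a relative amount $O(e^{-L/10})$.

For the rest of this section let
$$n^{1/3}\le s\le n^{9/10},\qquad \varepsilon=\Big(\frac{s\log^2n}{n}\Big)^{1/(k+1)},\qquad\delta=\frac1{30(k+1)}.$$
Thus $s/n\le\varepsilon\le n^{-3\delta+o(1)}$.

The next lemma holds simultaneously for all row sets and all prices of the free columns. This will allow those data to depend on the matrix.

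**Lemma 5.** *W.o.p. every $p$ with $\max|p_j|\le L/20$ that is rooted for some $S$ with $n-2s\le|S|<n$ has the following properties.*

(a) $\sup_{z\ge0}\big|n^{-1}\#\{j:x_j>z\}-e^{-z}\big|=O\big(\sqrt{s\log n/n}\big)$.

(b) *If $k\ge1$ and no column $j$ has $k$ rows $h\in S$ with $c_{hj}+p_j<0$, then at most $2\varepsilon n$ columns have $p_j\le0$.*

**Proof.** Fix $S$, the free columns and their prices. Almost surely exactly one rooted vector has these data: $M$ is the optimal assignment onto the other columns, and the prices are shortest path distances. Rounding the prices of the free columns to multiples of $1/n$ changes every price by at most $1/n$, and every $x_j$ by a factor $1+O(1/n)$. There are $n^{O(s)}$ rounded data. We fix one of them, with rooted vector $\hat p$, and work on the event $\max|\hat p_j|\le L/10$.

(a) We have $\partial y_j/\partial p_l=w_{jl}$ for $l\ne j$, and $y_j$ is unchanged by a common shift of the prices. So on the $m=|S|$ assigned columns the Jacobian of $p\mapsto y$ is minus the reduced Laplacian of the weights. It is negative definite, so the map is injective on our box.

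By (4) and the matrix-tree theorem, $\hat p$ has density $m!$ times the determinant of this Laplacian. Therefore $y$ has density at most $m!$ on the simplex $\{y\ge0,\ \sum y_j\le1\}$. This is the density of $(Z_j/(Z_0+\dots+Z_m))_{1\le j\le m}$ for independent standard exponentials $Z_j$.

The Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with (5), now give (a) except with probability $e^{-Cs\log n}$. Here $C$ can be made as large as we wish by enlarging the constant in (a), so the union bound applies.

(b) Define $\theta$ by $X(\theta)=\log(1/\varepsilon)$, using $\hat p$. Call a row *deep* if its value is below $\theta$, and split each edge into a deep and a non-deep parallel edge. By (a), at least $N=\lceil\varepsilon n/3\rceil$ assigned columns have $x_j\ge X(\theta)+1$. In units of $n^{-2}$, the deep edge between two of them has weight at least $1/2$, while the total weight at any column is at most $2n$.

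Condition on $\hat p$, and consider a tree in which no column has $k$ deep child edges. Choose $\tau$ disjoint sets of size $k+1$ among the $N$ columns. If $(k+1)\tau\le N/2$, this can be done in at least $(cN^{k+1}/\tau)^\tau$ ways. Order the columns by depth, breaking ties by index. In each set, replace the parent edges of the last $k$ members by deep edges to the first. All parents still precede their children, so the result is a tree.

In the new tree exactly $\tau$ columns have $k$ or more deep child edges, and each has fewer than $2k$. So it arises from at most $4^{k\tau}$ choices of sets. For each choice, its preimages have total weight at most $(4n)^{k\tau}$ times its own. Hence
$$P(\text{no column has }k\text{ deep child edges}\mid\hat p)\le\big(C\tau n^k/N^{k+1}\big)^\tau.$$
For $\tau=\lfloor c'n\varepsilon^{k+1}\rfloor=\lfloor c's\log^2n\rfloor$ with small $c'$, this is at most $e^{-\tau}$, which survives the union bound.

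Thus some column has $k$ rows with $c_{hj}+p_j<\theta+1/n$. The hypothesis of (b) forces $\theta>-1/n$. Since $|X'|\le1$, a column with $p_j\le0$ then has $X(\hat p_j)\ge\log(1/\varepsilon)-2/n$, and (a) completes the proof. $\square$

We now examine one search. Let $t$ be the $s$-th row from the end of the random order of all rows, and let $i\ne t$ be a uniformly random row. Let $B$ consist of $i$ and the last $s$ rows, and put
$$S_0=R\setminus\big(\{i\}\cup(B\cap U)\big),\qquad r=n-|S_0|,\qquad p=p(S_0).$$
If $t\in U$ and $i$ is assigned before the search from $t$, this is the setting of Lemma 1. By Lemma 4(c), w.o.p. $s/30\le r\le s+1$.

By Lemma 4(a), membership of a row in $U$ is w.o.p. decided by the entries of $G$ within distance 10 of it. We use this local rule to define $S_0$ on the exceptional event as well. Call the rows within distance 10 of $B$ *explored*, and let $K$ be the set of columns within distance 9 of $B$. The explored rows determine $S_0$. Given them, the other rows are i.i.d., conditioned only on having entries above $L$ in $K$.

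Call a row $h$ *low* if $u_h\le a_h$, and a column $j$ *low* if $p_j\le0$. Free columns are low, and so are the tight columns of a low row. Let $O$ be the set of unexplored rows with $a_h<u_h\le L/2$. Form clusters as in Lemma 2, grounding those that contain a column with $p_j=q_j$. Let $\mathcal F$ be generated by the order, $i$, $p$, $O$ and all rows outside $O$.

**Lemma 6.** *Given $\mathcal F$, the rows of $O$ form a weighted spanning tree of the blocks. If $\max|p_j|\le L/10$, then $w_{jl}=0$ when $j$ or $l$ is in $K$, and otherwise*
$$n^2w_{jl}\le(1+o(1))\min(x_j,x_l),\tag{6}$$
*with asymptotic equality unless both columns are low.*

**Proof.** For $k\ge1$, the inequality $p_j\ge q_j$ says that fewer than $k$ rows have $c_{hj}+p_j<a_h$. The reverse inequality says that at least $k$ rows have $c_{hj}+p_j\le a_h$. Rows of $O$ enter neither count. For $k=0$ the vector $q$ is constant.

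So once $O$ and the rows outside it are fixed, the constraint $p\ge q$, the clusters and the ground depend on $p$ alone. For each of finitely many patterns of equalities, $p$ is fixed on the ground, and fixed up to a constant on every other block. A cycle through $O$ would impose a nontrivial linear equation on the entries of $O$, and has probability zero. By Lemma 2 and Observation 1, whether $p=p(S_0)$ does not depend on which spanning tree occurs. Lemma 3 therefore applies, a row being admissible if $a_h<u_h\le L/2$.

An admissible row cannot be tight in $K$. If it is tight in a column that is not low, then $a_h<u_h$ holds automatically. Conditioning the entries in $K$ changes the integrand by a factor $\exp(O(L|K|/n))=1+o(1)$, since w.o.p. $|K|\le sn^{o(1)}$. We neglect the complement of this event, and (6) follows from (5). $\square$

Call a grounded cluster *regular* if it has exactly $k+1$ columns, all low and outside $K$, of which exactly one is free. The next lemma is the source of the factor $k+1$.

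**Lemma 7.** *With probability $1-O(1/n)$ the following hold.*

(a) *Every cluster has bounded diameter in $G$, and hence $n^{o(1)}$ columns. At most $n^{1-\delta}$ columns are low, lie in $K$, or share their cluster with another column.*

(b) *All but $rn^{-\delta}$ of the free columns lie in regular clusters.*

*Moreover, the probability that $i$ or $t$ is within a given bounded distance of a low column is $O(n^{-\delta})$.*

**Proof.** Fix a bipartite forest with $\gamma$ components, $d$ marked columns and $b$ marked rows. Consider its embeddings in $G$ that send marked columns to low columns and marked rows into $B$. We claim that their expected number is at most
$$n^{\gamma+o(1)}\varepsilon^d(s/n)^b.\tag{7}$$

First choose the set $H$ of rows of the embedding. Delete $H\cup B$ from the matrix, recompute $v$, and take the greatest optimal prices for all remaining rows. Deletion can only increase $v$, so by Observation 1 these prices are at most $p$. By Lemma 5(b), w.o.p. at most $2\varepsilon n$ of them are nonpositive. (For $k=0$ the nonpositive prices are almost surely those of the at most $2s$ free columns.) Thus the low columns lie in a set of size at most $2\varepsilon n$ that is independent of the rows in $H$. Each required edge is present with probability at most $L/n$, and (7) follows.

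If a marked row is required to be $i$ or $t$, its factor $s/n$ becomes $O(1/n)$. Applied to paths, this proves the last assertion.

(a) By Lemma 4(b), every row outside $O$ is explored or low. So a column that shares its cluster is low or within distance 11 of $B$, which gives the count. Associate with each such column a *mark* within distance 11, namely a low column or a row of $B$. Put $D=\lceil1/\delta\rceil$. If a cluster has $D$ distinct marks, then $G$ contains a tree with at most $24D$ edges and $D$ marks. By (7) this has probability at most $n^{1+o(1)}\varepsilon^D=O(1/n)$. Otherwise all clusters have bounded diameter.

(b) Join two low columns if they have a common neighbour in $G$. Suppose that the resulting class of a free column $f$ has at most $k+1$ members, none within distance 11 of $B$.

Since $p_f=-v_f$, there are $k$ rows with $c_{hf}+p_f\le a_h$. They are low, and they are unexplored and hence in $S_0$. They are assigned to $k$ further columns of the class, which therefore has exactly $k+1$ members. Every row outside $O$ that is tight in the class is low, so all its tight columns are in the class. The alternating paths from these columns must then end at $f$. Hence the class is a regular cluster.

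Every other free column lies in a tree of bounded size that contains either $k+2$ low columns, or a low column and a row of $B$. If there are more than $rn^{-\delta}$ such free columns, the degree bound yields $rn^{-\delta-o(1)}$ disjoint trees of these kinds. Since $n\varepsilon^{k+2}=s\varepsilon\log^2n$, (7) bounds the expected number of $D$-tuples of disjoint such trees by $(s\varepsilon n^{o(1)})^D$. By Markov's inequality the probability is at most $(\varepsilon n^{\delta+o(1)})^D=O(1/n)$. $\square$

Define
$$\psi(\rho)=\int_0^\infty z\,e^{-\rho z-z^2/2}\,dz.$$

**Lemma 8.** *Outside an $\mathcal F$-measurable event of probability $O(1/n)$, the following hold conditionally on $\mathcal F$, uniformly over distinct clusters $\alpha,\alpha'$.*

(a) *They lie in the same component of $\Gamma$ with probability $O(n/r^2)$.*

(b) *If both are ungrounded and $r/\sqrt n$ stays in a compact subset of $(0,\infty)$, this probability is $\psi\big((k+1)r\sqrt{3/n}\big)+o(1)$. The same is true if the component must also have exactly one free column.*

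**Proof.** We assume the bounds on $p$, $r$ and $|K|$, the conclusion of Lemma 5(a), and the bounds on sizes and numbers in Lemma 7. All of these are determined by $\mathcal F$.

Consider the weighted walk on the clusters of positive weight, keeping the grounded clusters separate. Add loops of weight $x_j/n^2$ for $j\notin K$, which do not affect the tree. Put $g_j=\min(x_j,1)$, so that
$$g_jg_l\le\min(x_j,x_l)\le g_j(1+x_l).$$
By (6) and Lemma 5(a), the total weight at a column $j\notin K$ is of order $g_j/n$. So from any cluster the walk enters column $l$ with probability at most $C(1+x_l)/n$. If $l$ is neither low nor in $K$, this probability is at least $cg_l/n$.

In particular, all transition probabilities are at most $n^{-1+o(1)}$. By Doeblin's condition, the walk approaches its stationary law $\pi$ at a geometric rate independent of $n$.

(a) A low column has $x_j\ge x_l$ for every $l$ that is not low. Hence within any two steps the walk enters a regular cluster with probability at least $cr/n$. Stop it on entering a grounded cluster. Its expected number of visits to a cluster $\beta$ is then at most
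$$I(\beta=\alpha)+Cm_\beta/r,\qquad m_\beta=\sum_{l\in\beta}(1+x_l).$$
Lemmas 5(a) and 7(a) give $\sum m_\beta^2=O(n)$ and $\max m_\beta\le n^{o(1)}$. By Wilson's theorem, the required probability is at most the probability that two independent stopped walks share a cluster. This is $O(n/r^2)+n^{o(1)}/r=O(n/r^2)$.

(b) The total weight at $j\notin K$ is $(1-e^{-x_j}+o(1))/n$, which is $(1+o(1))/n$ if $j$ is low. The numbers $1-e^{-x_j}$ are asymptotically uniform on $[0,1]$. Lemma 7 therefore gives
$$\sum_\beta\pi(\beta)^2\sim\frac4{3n},\qquad\pi(\text{ground})\sim\frac{2(k+1)r}{n}.\tag{8}$$

Pass to a subsequence along which $(k+1)r\sqrt{3/n}\to\rho$. Run independent unstopped walks from $\alpha$ and $\alpha'$, measuring time in units of $\sqrt{3n}/2$ steps. In bounded time, a later visit to $\alpha$ or $\alpha'$ has probability $o(1)$. Record the pairs of times, in one walk or one in each, at which the same cluster is occupied. Record also the times at which a walk is in the ground. We claim that these converge jointly to independent Poisson processes, of intensity 1 for pairs and $\rho$ for single times.

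To see this, expand a joint factorial moment over bounded time intervals. Each term divides its times into classes that are required to occupy the same cluster. A class of $a$ times can be placed in $O(n^{a/2})$ ways. By successive conditioning it contributes a probability factor at most $n^{-(a-1)+o(1)}$, and a further factor $n^{-1/2+o(1)}$ if it must be grounded.

So only disjoint pairs and single ground visits contribute in the limit. Terms in which two times of one walk are within $\log^2n$ steps of each other, or a time is that close to the start, lose a factor $n^{-1/2+o(1)}$. In the remaining terms the clusters are independent with law $\pi$, up to an error smaller than any power of $n$. Now (8) gives the Poisson moments, and the claim follows.

The recorded points determine the loop erasure of the first walk up to the ground, and whether the second walk meets it first. Only finitely many points are involved, and in the limit their times are almost surely distinct. So the required probability has a limit that depends only on $\rho$.

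The same argument applies to the complete graph with $N$ vertices, of which $b\sim\rho\sqrt N$ are roots. There, by Cayley's forest formula, the first path has $\ell$ non-root vertices with probability
$$\frac{b+\ell}{N}\prod_{a=1}^{\ell-1}\Big(1-\frac{b+a}N\Big).$$
The second vertex joins it with probability $\ell/(b+\ell)+o(1)$. Summing over $\ell$ gives $\psi(\rho)$.

Finally, each component of $\Gamma$ contains exactly one grounded cluster. The first walk ends in an irregular one with probability at most $O(n/r)\cdot rn^{-\delta}\cdot n^{-1+o(1)}=o(1)$. $\square$

It remains to locate the tight entries of $i$ and $t$. These rows have tight entries in a common cluster only if they are at bounded distance in $G$, which has probability at most $n^{-1+o(1)}$.

By Lemma 7, with probability $1-O(n^{-\delta})$ neither row is near a low column. Their tight entries then lie in ungrounded clusters. In that case the values $v_f$ of the free columns also come from other rows. So $p$ belongs to a finite set determined by the other rows, and almost surely $i$ and $t$ have one tight entry each. In the remaining cases each has at most $2L$.

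Let $P_s$ be the probability that a search is made from $t$ and scans $i$. Lemmas 1 and 8 give
$$P_s=O(n/s^2),\qquad n^{1/3}\le s\le n^{9/10},\tag{9}$$
and, uniformly for $s/\sqrt n$ in a compact subset of $(0,\infty)$,
$$P_s=E\Big[I(t\in U)\,\psi\big((k+1)r_s\sqrt{3/n}\big)\Big]+o(1),\tag{10}$$
where $r_s$ is the number of rows of $U$ among the last $s$ rows.

## 3. The earlier searches

**Lemma 9.** *The searches made while at least $n^{9/10}/30$ rows are unassigned scan at most $n^{7/5+o(1)}$ rows in expectation.*

**Proof for $k\le1$.** Condition on the amounts subtracted, the positions of the zeros, and the set $S$ of assigned rows when $r$ rows remain. Fix $i\in S$ and condition on that row too. We work in the reduced matrix, where $q=0$. The other nonzero entries are independent, with hazard rates $(1+o(1))/n$ on $[0,L]$.

Let $p=p(S-i)$, take $Z=\{j:p_j=0\}$ as the ground, and let $O$ consist of the rows of $S-i$ with $u_h>0$. Then $|Z|\ge r$. Call a nonzero tight entry a *link*. The zeros form a forest, and no row of $O$ has a zero in $Z$. So a cycle in Lemma 2 would contain a link, and has probability zero. Thus $O$ forms a forest on the columns, rooted at $Z$.

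Condition on $p$ and all $u_h$, which fixes the tight zeros. By Lemma 2, the links may occupy any positions with $p_j<u_h$ that produce such a forest. In the substitution of Lemma 3, each row contributes the hazard rates of its links, times a factor that depends only on $p$ and $u_h$. So two forests that differ in the positions of at most two links have probabilities within a factor 2.

Direct the edges towards $Z$. Call an edge *loose* if the entry at its head is a link, and *rigid* otherwise. A *run* is a sequence of consecutive rigid edges. Prices and row values do not decrease along a run, and an edge entering $Z$ is loose. For $f\in Z$ we use two operations.

*Cut.* Move the head of a loose edge to $f$.

*Shortcut.* Let $h_1$ precede $h_2$ in a run, with links at their tails $j_1$ and $j_2$. Move the link of $h_2$ to $j_1$, and the link of $h_1$ to $f$.

Both produce admissible forests. For the shortcut this holds because $0\le p_{j_1}<u_{h_1}\le u_{h_2}$. After it, the path from $j_2$ runs backwards through the excised segment and ends with $h_1$. So a shortcut can be undone from a knowledge of $h_2$ and $j_2$. A cut can be undone from a knowledge of the old head and of any column whose path used the edge.

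Fix a column $z$, and let $P$ be its path. Each loose edge of $P$ can be cut in at least $r$ ways, and each resulting forest has at most $n$ preimages. So $P$ has at most $2n/r$ loose edges in expectation, and no more maximal runs than loose edges.

Next consider a rigid edge of $P$ that carries a link but is not the first such edge of its run. A shortcut makes it the first, again with at least $r$ choices and at most $n$ preimages. So the expected number of these edges is at most $(2n/r)^2$. At most two consecutive edges carry no link. Hence $E|P|=O((n/r)^2)$.

Let $P^*$ consist of $P$ and the columns of $Z$ in the zero component of its endpoint. Let $N_0$, $N_1$ and $N_2$ count the columns that reach $P^*$ by, respectively, a possibly empty run with at most one link, any run, and any path. Shortcutting between the first and last links of the run gives
$$EN_1\le(1+2n/r)EN_0.$$
Cutting the last loose edge before $P^*$ gives
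$$EN_2\le(1+2n/r)EN_1,$$
since the old head is counted by $N_1$ and the starting column has at most $n$ possibilities. Neither operation alters $P^*$.

The columns counted by $N_0$ are at bounded distance from $P$ in $G$, so w.o.p. $N_0\le n^{o(1)}|P|$. The component of $z$ in $\Gamma$ has at most $N_2$ columns, and so its expected size is at most $n^{o(1)}(n/r)^4$.

Given the matrix and $S$, the next row $t$ is uniform among the $r$ remaining rows. Apply the last bound to the at most $2L$ neighbours $z$ of $i$. By Lemma 1(a) and the degree bound, $i$ is scanned with probability at most $n^{4+o(1)}/r^5$. Summing over $i$ and over $r\ge n^{9/10}/30$ gives $n^{7/5+o(1)}$. $\square$

**Proof for $k\ge2$.** By Fatou's lemma it suffices to give a bound, uniform in $0<\sigma\le1$, for the matrix $\xi_{hj}=c_{hj}-v_j-\sigma\eta_j$ with initial prices zero. Its columns are i.i.d. and have a density. Let $S$ and $u$ be the assigned rows and their values just after the search from $t$, and put $r=n-|S|$. By Lemma 4(b), w.o.p. $\max|u_h|\le L$.

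Add a row 0 with zero entries and $u_0=0$. By (3), an optimal assignment of $S-h$ is tight and leaves only columns of price zero free. Its symmetric difference with the current assignment gives a tight alternating path from $h$ to row 0. So, with rows and columns interchanged, $-u$ is the rooted vector of the assigned columns, with 0 as the only free vertex. In particular, deleting free columns does not change $u$.

By Lemmas 2 and 3, given $u$ and the free columns, the assigned columns form a weighted spanning tree of $S\cup\{0\}$. The scanned rows lie in the component of $t$ that remains when 0 is removed.

Let $\varphi(u)$ be the probability that a fresh column has $v\le L$ and $\xi_h>u_h$ for all $h\in S$. Write $u_h^-=\max(-u_h,0)$. We claim that for $h,h'\in S$ the weights satisfy
$$w_{hh'}\le n^{-2+o(1)}e^{-u_h^-},\qquad w_{h0}\ge\frac{\varphi\,e^{-u_h^-}}{2Ln}.\tag{11}$$

For the first bound, let $v'\ge v$ be the $k$-th smallest of the other $n-2$ entries. A column tight at $h$ and $h'$ has $0\le c_h\le u_h+1+v'$. So $w_{hh'}\le n^{-2}E(u_h+1+v')^+$. Now use the binomial bound
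$$P(v'>y)\le C(1+y)^ke^{-y(1-(k+1)/n)}.$$

For the second bound, condition on $\eta$, and let $\varphi_\eta$ be the conditional value of $\varphi$. Put $u'_l=u_l+\sigma\eta$ on $S$ and $u'_l=-\infty$ elsewhere. If $u'_h>0$, the event defining $\varphi_\eta$ makes $v$ a function of the other entries. As the hazard rate of $c_h$ is at least $1/n$, the contribution to $w_{h0}$ is at least $\varphi_\eta/n$.

Otherwise, almost surely, $h\in A=\{l:u'_l<0\}$. For $l\in A$ put $b_l(v)=\min(v,|u'_l|)/n$. Write $e_m$ for the elementary symmetric polynomials, and set
$$Q=\frac{|A|-k+1}{n}\exp\Big(-\frac1n\sum_l(u'_l)^+\Big).$$
Sum over the positions of the $k$ smallest entries, all of which lie in $A$. Up to factors $1+o(1)$, the probability $\varphi_\eta$ and the contribution to $w_{h0}$ are respectively equal to and at least
$$Q\int_0^Le^{-v}e_{k-1}\big(b(v)\big)\,dv\qquad\text{and}\qquad\frac Qn\int_{|u'_h|}^{|u'_h|+L}e^{-v}e_{k-2}\big((b_l(v))_{l\ne h}\big)\,dv.$$
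We have $e_{k-1}(b)\le(\sum_lb_l)\,e_{k-2}((b_l)_{l\ne h})$ and $\sum_lb_l(v)\le v$. Also, each $b_l$ is nondecreasing and $|u'_h|\le u_h^-$. A shift of the second integral proves (11).

Thus $w_{hh'}\le(\mu/n)w_{h0}$ with $\mu=n^{o(1)}/\varphi$. The weighted walk therefore reaches 0 in at most $1+\mu$ expected steps. Before that, it enters any given row at most $\mu/n$ times in expectation. By Wilson's theorem, the component of $t$ has expected size at most $(1+\mu)^2$.

Let $Y$ count the free columns with $v_j\le L$, so that $Y=r$ w.o.p. If two given columns are free, $u$ equals the vector computed without them, which is independent of both. Hence
$$E\big[Y(Y-1)\varphi(u)^{-2}\big]\le n(n-1).$$
So the search scans at most $n^{2+o(1)}/r^2$ rows in expectation. The sum over the range of the lemma is at most $n^{11/10+o(1)}$. $\square$

## 4. An asymptotic result for $EW$

Each search scans its own starting row, so
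$$EW=E|U|+(n-1)\sum_{s=1}^nP_s.$$

Fix a large constant $A$. The terms with $s<\sqrt n/A$ contribute at most $n^{3/2}/A$. By (9), those with $A\sqrt n<s\le n^{9/10}$ contribute $O(n^{3/2}/A)$. For larger $s$ we have $r_s\ge n^{9/10}/30$ w.o.p., and Lemma 9 bounds their contribution by $o(n^{3/2})$.

In the remaining range we use (10). As $s$ runs through the positions of rows of $U$, the number $r_s$ runs through consecutive integers. It starts at most at $\sqrt n/A+1$, and w.o.p. it ends at or above $A\sqrt n/30$. This is why the number of initial assignments drops out.

Since $\psi$ is continuous and $\psi(\rho)\le\min(1,\rho^{-2})$, this range contributes
$$n\cdot\frac{\sqrt{n/3}}{k+1}\Big(\int_0^\infty\psi(\rho)\,d\rho+O(1/A)+o(1)\Big).$$
The integral equals $\int_0^\infty e^{-z^2/2}dz=\sqrt{\pi/2}$. Letting first $n$ and then $A$ tend to infinity, we obtain the result.

**Theorem.** *Let the costs be i.i.d. exponential, or i.i.d. uniform on an interval $[0,b]$, and let the unassigned rows be treated in uniformly random order. Suppose that the shortest augmenting path method is preceded by either*

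(i) *a classical start, with $k=1$ if it includes column reduction and $k=0$ otherwise, any componentwise choice of initial assignments, and arbitrary tie-breaking; or*

(ii) *a rank-$k$ start with fixed $k\ge2$, no initial assignments, and ties broken by random perturbation.*

*Then the total number of row scans satisfies*
$$\lim_{n\to\infty}\frac{EW}{n^{3/2}}=\frac1{k+1}\sqrt{\frac\pi6}\cong\frac{0.7236}{k+1}.$$

In particular, the procedure of Nawijn and Dorhout asymptotically halves the work, and the whole saving is due to its column prices.

By a diagonal argument, there is a sequence $k_n\to\infty$ for which the rank-$k_n$ start gives $EW=o(n^{3/2})$. With linear-time selection this start still takes $O(n^2)$ operations. So a single subtraction from each column accelerates the method by an unbounded factor. No rate for $k_n$ is proved here.

Table 1 sets the limiting fraction of initial assignments beside the work that remains. The first four lines use a maximum set of initial assignments.

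**Table 1.** Limiting values

| Start procedure | Initial assignments$/n$ | $EW/n^{3/2}$ | Speed-up |
|---|---|---|---|
| None | 0 | 0.7236 | 1 |
| Row reduction | 0.6321 | 0.7236 | 1 |
| Column reduction | 0.6321 | 0.3618 | 2 |
| Both, in either order | 0.8073 [8] | 0.3618 | 2 |
| Both, assignments discarded | 0 | 0.3618 | 2 |
| Rank 2 | 0 | 0.2412 | 3 |
| Rank 9 | 0 | 0.0724 | 10 |
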